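# Evaluating the Rademacher Bound for Decision Trees and Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kääriäinen asked in 2004 whether Rademacher bounds can be evaluated efficiently for classes whose empirical risk minimization problem is intractable, and gave size restricted decision trees and linear classifiers as examples. We answer the question for both classes. For decision trees with $k$ leaves on $n$ examples, a greedy algorithm approximates the expected Rademacher penalty within $\min\{k^{1/4},\sqrt{n/k}\}$ times logarithmic factors, and improving this ratio by any power of $n$ is NP-hard. The worst-case exponent is therefore exactly $1/6$. Unless NP = RP, the same loss is forced on every efficiently computable uniform generalization error bound, on i.i.d. samples. For linear classifiers, repeated Gaussian elimination determines the expected penalty within a universal constant factor on every sample, while approximation within some smaller constant is NP-hard. We also give an easily evaluated bound for individual trees that is never more than logarithmically worse than the Rademacher bound.

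**Categories and Subject Descriptors:** F.2.2 Nonnumerical Algorithms and Problems; I.2.6 Learning

**Key Words and Phrases:** Rademacher Complexity, Hardness of Approximation, Decision Trees, Halfspaces

## 1 Introduction

Rademacher bounds [14, 2] measure the complexity of a hypothesis class on the sample at hand. Kääriäinen [13] showed that they are never much worse than VC bounds and explained why they can be far better. The remaining argument for VC bounds is computational. The usual way to evaluate a Rademacher penalty is to run empirical risk minimization (ERM) on random labels, and ERM is often NP-hard.

The penalty is commonly called intractable for this reason [19, 5], but the inference has a gap, which is pointed out in [13]. Hardness proofs for ERM choose the labels adversarially. The penalty involves only random labels, and it asks only for the optimal value. This left open whether the penalty can be evaluated efficiently for the two classes singled out in [13], size restricted decision trees and linear classifiers. The same report asks whether it at least has tight upper bounds that are easy to compute.

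In this paper we determine what can be done in polynomial time for both classes. Our main result concerns trees with $k$ leaves on $n$ examples. Up to factors smaller than any power of $n$, the best achievable approximation ratio is
$$\rho=\rho(n,k)=\min\{k^{1/4},\sqrt{n/k}\},$$
which peaks at $n^{1/6}$ when $k=n^{2/3}$. The ratio is attained by growing trees greedily without looking at any labels (Theorem 2). The matching lower bound (Theorem 5) applies to every method of bounding the uniform deviation of empirical errors. Unless NP = RP, each efficient method is essentially no better than the VC bound on some distributions where the Rademacher bound is smaller by a factor of about $\rho$.

Linear classifiers behave differently. For them it is NP-hard to tell almost separable data from data on which every classifier is close to random guessing [10]. Nevertheless, their expected penalty can be computed within a constant factor that depends on neither the dimension nor the sample (Theorem 6). Some constant loss is unavoidable (Theorem 7).

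The closest earlier complexity results known to us concern the VC dimension of classes given by circuits or by tables [20, 17]. There the reduction is free to design the class. Here the class is a standard one, and the reduction controls only the unlabeled examples.

## 2 Background

A learning sample consists of $n\ge2$ pairs $(x_i,y_i)\in\mathcal X\times\{-1,+1\}$ drawn independently from an unknown distribution. We write $\epsilon(f)$ for the probability that a classifier $f$ errs and $\hat\epsilon(f)$ for its error rate on the sample. The unlabeled sample is $S=(x_1,\dots,x_n)$. Examples are always counted with multiplicity, and $\log$ has base 2.

**Definition 1** *Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. The* Rademacher penalty *of a class $F$ and its* expected penalty *on $S$ are*
$$R_n(F)=\frac1n\sup_{f\in F}\sum_{i=1}^n\sigma_if(x_i),\qquad \bar R(F,S)=\mathbb E[R_n(F)\mid S].$$

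We use the bound of [2] in the form given in [13].

**Theorem 1** *With probability at least $1-\delta$, every $f\in F$ satisfies*
$$\epsilon(f)\le\hat\epsilon(f)+R_n(F)+3\sqrt{\ln(2/\delta)/(2n)}.$$
*One may put $\bar R(F,S)$ in place of $R_n(F)$.*

Any computable upper bound on $\bar R(F,S)$ thus gives a generalization error bound. The following facts are standard [3]. The last one is Dudley's bound, for which see also [2].

**Lemma 1**

*(a) The expected absolute value of a sum of $l$ independent uniform signs lies between $\sqrt{l/2}$ and $\sqrt l$.*

*(b) For $N$ vectors $v$ of Euclidean length at most $L$, we have $\mathbb E\max_v\langle\sigma,v\rangle\le L\sqrt{2\ln N}$.*

*(c) For fixed $S$, we have $\mathbb P(|R_n(F)-\bar R(F,S)|\ge t)\le2e^{-nt^2/2}$.*

*(d) If the restriction of $F$ to $S$ has VC dimension at most $r$, then $\bar R(F,S)\le c_0\sqrt{r/n}$, where $c_0$ is a universal constant.*

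**Definition 2** *A* decision tree *on $\{0,1\}^m$ tests one attribute at each internal node and has a label at each leaf. The class $\mathcal T_k$ consists of the classifiers given by trees with at most $k$ leaves. The class $\mathcal L_d$ of* linear classifiers *on $\mathbb R^d$ consists of the functions $\operatorname{sign}(\langle w,x\rangle+b)$, where $\operatorname{sign}0=+1$.*

The sample and the number $k\le n$ are both part of the input. There are at most $4^{j-1}m^{j-1}2^j$ trees with exactly $j$ leaves, so
$$|\mathcal T_k|\le(8m)^k.\tag{1}$$
When $m$ is polynomial in $n$, the VC bound therefore gives the penalty $\sqrt{k/n}$ up to logarithmic factors.

## 3 Approximating the Penalty of Decision Trees

Bounds on the growth function of $\mathcal T_k$, such as (1) or those of [15], ignore the sample and can overestimate $\bar R(\mathcal T_k,S)$ by a factor of $\sqrt k$. To do better, we first remove the random signs from the problem. We then approximate the combinatorial quantity that remains.

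Fix $S$. At each internal node $v$ of a tree $T$, call the child that receives fewer examples *light*, breaking ties arbitrarily. Let $h(v)$ be the number of examples that this child receives, and let $n_\ell$ be the number received by a leaf $\ell$. For integers $1\le t\le n$, put
$$K_T(t)=1+|\{v:h(v)\ge t\}|,\qquad W(T)=\max_t\sqrt t\,K_T(t),\qquad V(T)=\sum_\ell\sqrt{n_\ell}.$$
Taking $t=n$ shows that $W(T)\ge\sqrt n$. Let $W^*$ be the maximum of $W(T)$ over trees with at most $k$ leaves.

**Lemma 2** *For every $T$ and $t$ there is a tree $T^{(t)}$ with $K_T(t)$ leaves, each receiving at least $t$ examples, that disagrees with $T$ on at most $2W(T)\sqrt{t-1}$ examples. If no leaf of $T$ is empty, then $T^{(1)}=T$.*

**Proof.** At every node $v$ with $h(v)<t$, discard the light subtree and replace $v$ by its other child. A discarded subtree receives fewer than $t$ examples, so the surviving internal nodes are exactly those with $h(v)\ge t$. An example that reaches a surviving node in $T$ still reaches it. Hence every leaf of the new tree receives at least $t$ examples.

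An example changes its leaf only if in $T$ it enters the light child of a removed node. The number of such examples is at most
$$\sum_{v:h(v)<t}h(v)\le\sum_{s=1}^{t-1}K_T(s)\le W(T)\sum_{s=1}^{t-1}s^{-1/2}\le2W(T)\sqrt{t-1}.$$
If $t=1$ and no leaf is empty, nothing is removed. □

Let $J=\lfloor\log n\rfloor$, and for $0\le j\le J$ let $f_j$ be the classifier of $T^{(2^j)}$. Then $f_0$ agrees with $T$ on $S$, and $f_J$ is constant because $2^J>n/2$. Moreover, for $j<J$,
$$f_j,f_{j+1}\text{ have at most }W(T)2^{-j/2}\text{ leaves and disagree on at most }5W(T)2^{j/2}\text{ examples.}\tag{2}$$
The product of these two bounds does not depend on $j$, which is what a chaining argument needs.

**Lemma 3** *Every tree $T$ with at most $k$ leaves satisfies $V(T)\le\sqrt2\,n\bar R(\mathcal T_k,S)$. Furthermore,*
$$W^*/\sqrt2\le n\bar R(\mathcal T_k,S)\le10\,W^*\log n\,\sqrt{\ln(8m)}.$$

**Proof.** Label each leaf of $T$ by the majority of its signs $\sigma_i$ and apply Lemma 1(a). This proves the first claim. The lower bound follows because $V(T^{(t)})\ge\sqrt t\,K_T(t)$.

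For the upper bound, write the classifier of a tree on $S$ as $f_J+\sum_{j<J}(f_j-f_{j+1})$. By (1) and (2), as the tree varies, $f_j-f_{j+1}$ ranges over at most $(8m)^{2W^*2^{-j/2}}$ vectors of length at most $2(5W^*2^{j/2})^{1/2}$. By Lemma 1(b), each $j$ contributes at most $9W^*\sqrt{\ln(8m)}$ to the expected supremum. The constant classifier contributes at most $\sqrt n\le W^*$. □

The algorithm builds a tree $G_t$ for each $t=1,\dots,n$. It starts from a single leaf. While there are fewer than $k$ leaves and some attribute splits some leaf into two parts of at least $t$ examples each, it makes any such split. The output is
$$G=\max_tV(G_t).$$

**Lemma 4** $W^*\le2\rho\,G$.

**Proof.** By Lemma 2 there is a tree $T$ with $K\le k$ leaves, each receiving at least $b$ examples, such that $W^*=K\sqrt b$. Put $t=\lceil b/\sqrt K\rceil$. If $G_t$ has at least $K/2$ leaves, then $V(G_t)\ge\frac12K\sqrt t\ge\frac12K^{3/4}\sqrt b$.

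Otherwise the construction of $G_t$ stopped because no split was available. Define the *center* of a leaf of $G_t$ as the coordinatewise majority of its examples. In each attribute, at most $t-1\le b/\sqrt K$ examples of the leaf differ from the center.

Call an example *stray* if $T$ sends it and its center to different leaves. Since $T$ tests fewer than $K$ attributes, the number $s_\ell$ of strays in a leaf $\ell$ of $G_t$ is at most $b\sqrt K$. On the other hand, more than $K/2$ leaves of $T$ receive no center, and all their examples are stray. Hence
$$V(G_t)\ge\sum_\ell\sqrt{s_\ell}\ge\frac{\sum_\ell s_\ell}{(b\sqrt K)^{1/2}}\ge\frac{Kb/2}{(b\sqrt K)^{1/2}}=\tfrac12K^{3/4}\sqrt b.$$
In both cases $W^*\le2k^{1/4}G$.

Next consider $G_1$. If it has $k$ leaves, then $G\ge k$, while $W^*\le V(T)\le\sqrt{nk}$. If it has fewer, each of its leaves holds copies of a single point. It then refines the partition of $S$ made by $T$, so $G\ge V(T)\ge W^*$. In both cases $W^*\le\sqrt{n/k}\,G$. □

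Lemmas 3 and 4 give the following guarantee.

**Theorem 2** *The number $G$ is computable in polynomial time, and for every sample*
$$\frac{G}{\sqrt2\,n}\le\bar R(\mathcal T_k,S)\le20\,\rho\,\log n\,\sqrt{\ln(8m)}\;\frac Gn.$$

Threshold tests on real attributes are covered as well, with $mn$ in place of $m$, because each attribute splits the sample in fewer than $n$ nontrivial ways.

## 4 Proving That the Approximation Is Optimal

The proof of Lemma 4 suggests what a hard sample should look like. It should consist of tight clusters, and it should be difficult to decide whether a tree can separate many examples from their centers. We build such samples from two published results.

The first is the nonadaptive verifier of Håstad and Khot [12]. For any integer $t$ it has perfect completeness, $4t$ free bits and soundness at most $2^{1-t^2}$. Taking $t$ large gives the following.

**Theorem 3** *For every $\beta>0$ there are an integer $a$ and a number $\eta\in(0,1/4]$ with $a\le\eta^{-\beta}$ for which the following holds. From a Boolean formula $\varphi$ one can construct in polynomial time a family of* tests *indexed by a set $\Omega=\{0,1\}^r$. A test consists of a set of Boolean variables and a list of at most $a$ accepted assignments to them, called* views. *If $\varphi$ is satisfiable, some assignment to all the variables passes every test. Otherwise no assignment passes more than $\eta|\Omega|$ tests.*

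The second is due to Zuckerman [22]. We use his disperser for $s\le1/2$ and his extractor for $s>1/2$, with the output truncated to $r$ bits.

**Theorem 4** *For every $\gamma\in(0,1)$ there is a constant $c_\gamma$ such that the following holds for each fixed $s\in(0,1)$. Let $Q$ be a power of two that exceeds a suitable fixed power of $|\Omega|$. In time polynomial in $Q$ one can construct sequences $\Gamma_1,\dots,\Gamma_Q\in\Omega^D$, with $D=O(\log Q)$, such that any $Q^\gamma$ or more of them together contain at least $s|\Omega|$ distinct elements. If $s\le1/2$, then $D\le c_\gamma\log Q/\log(1/s)$.*

Say that a set $C$ *fits* a family $\mathcal B$ of sets if $C\subseteq B$ for some $B\in\mathcal B$. Finding a large set that fits all of several families is the subset intersection problem of Clifford and Popa [4]. We need a gap both in the size of the set and in the number of families it fits. The ground set below is that of the clique reductions in [6, 22]. The families come from a second application of Theorem 4.

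**Lemma 5** *Fix $\gamma\in(0,1/2)$. Let $\varphi$ be a formula, and let $Q$ be a power of two that exceeds a suitable fixed power of the length of $\varphi$. In time polynomial in $Q$ one can construct a set $U$ with $Q\le|U|\le Q^{1+\gamma}$ and families $\mathcal B_1,\dots,\mathcal B_Q$ of subsets of $U$ such that:*

- *if $\varphi$ is satisfiable, some $C^*\subseteq U$ of size $Q$ fits all the families;*
- *otherwise, every $C\subseteq U$ with $|C|\ge Q^{2\gamma}$ fits fewer than $Q^\gamma$ of them.*

**Proof.** Apply Theorem 3 with $\beta=\gamma/(2c_\gamma)$. If some test has no view, then $\varphi$ is unsatisfiable, and we take $|U|=Q$ and every family equal to $\{\emptyset\}$. Otherwise, repeat views so that every list has length $a$. Take sequences $\Gamma_z$ of length $D$ from Theorem 4 with $s=2\eta$, and sequences $\Gamma'_j$ with $s=1-\eta/2$. Since $\log(1/(2\eta))\ge\frac12\log(1/\eta)$, we have $a^D\le Q^{2\beta c_\gamma}=Q^\gamma$.

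An element of $U$ is an index $z$ together with a choice of one listed view for each entry of $\Gamma_z$. Thus $|U|=Qa^D$. The family $\mathcal B_j$ has one set for each choice of views for the entries of $\Gamma'_j$. This set consists of the elements of $U$ none of whose views contradicts one of the chosen views. Each family has at most $a^{O(\log Q)}=Q^{O(1)}$ sets.

Suppose that an assignment passes all tests. Its views determine one element of $U$ for each $z$. They also determine, in each family, a set that contains all these $Q$ elements.

Now let $\varphi$ be unsatisfiable and let $|C|\ge Q^{2\gamma}$. The elements of $C$ involve at least $Q^\gamma$ indices $z$, so they contain views of at least $2\eta|\Omega|$ tests. Call a variable *disputed* if these views give it both values. Those of the tests that have no disputed variable are all passed by a single assignment, so there are at most $\eta|\Omega|$ of them. Hence at least $\eta|\Omega|$ tests have a disputed variable.

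If $\Gamma'_j$ contains such a test, each view of that test contradicts some element of $C$, and so $C$ does not fit $\mathcal B_j$. The remaining sequences $\Gamma'_j$ together contain at most $(1-\eta)|\Omega|$ tests. By Theorem 4 there are fewer than $Q^\gamma$ of them. □

We now construct the examples. Fix a rational $\kappa\in(0,1)$. Let $n$ be a large fixed power of the length of $\varphi$, let $k=\lceil n^\kappa\rceil$, and let $Q$ be the largest power of two with $Q^{1+\gamma}\le\rho^2$. Since $\rho=n^{\Omega(1)}$, Lemma 5 applies. Writing $p=|U|$, we have
$$p^2\le k,\qquad \mu:=\frac n{pk}\ge1,\qquad p\ge Q\ge\tfrac12\rho^2n^{-\gamma}.\tag{3}$$
Repeat the families cyclically to obtain $\mathcal B_1,\dots,\mathcal B_k$. If $\varphi$ is unsatisfiable, a set of size at least $Q^{2\gamma}$ now fits at most $\lceil k/Q\rceil Q^\gamma\le2kQ^{\gamma-1}$ families.

There is one attribute for each pair $(j,B)$ with $B\in\mathcal B_j$, so $m=n^{O(1)}$. Each $u\in U$ has a *center* $c(u)$, whose attribute $(j,B)$ is 0 if $u\in B$ and 1 otherwise. Each *cell* $(u,j)\in U\times\{1,\dots,k\}$ has an example $x(u,j)$, obtained from $c(u)$ by setting all attributes with first component $j$ to 1.

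A sequence of $n$ cells defines a sample. Call it *balanced* if

- each cell occurs at most $6\mu\log n$ times, and
- when $\varphi$ is satisfiable, each set $C^*\times\{j\}$ is hit at least $Q\mu/2$ times.

Using every cell $\lfloor\mu\rfloor$ or $\lceil\mu\rceil$ times gives a balanced sample. By Chernoff's bounds, $n$ independent uniform cells give a balanced sample except with probability at most $n^{-5}+ke^{-Q/8}=o(1)$.

**Lemma 6** *Let $S$ be balanced and let $n$ be large. If $\varphi$ is satisfiable, then $\bar R(\mathcal T_k,S)\ge n^{-\gamma}\sqrt{k/n}$. Otherwise $\bar R(\mathcal T_k,S)\le n^{3\gamma}\rho^{-1}\sqrt{k/n}$.*

**Proof.** In the satisfiable case, choose $B_j\in\mathcal B_j$ containing $C^*$. Consider the tree that tests $(1,B_1),\dots,(k-1,B_{k-1})$ in order and stops at the first value 1. Its $j$th leaf receives all examples from $C^*\times\{j\}$. By Lemma 3,
$$n\bar R(\mathcal T_k,S)\ge\tfrac12k\sqrt{Q\mu}=\tfrac12\sqrt{nkQ/p}\ge\tfrac12n^{-\gamma/2}\sqrt{nk}.$$

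In the unsatisfiable case, fix any tree with at most $k$ leaves. Call a cell $(u,j)$ *stray* if $x(u,j)$ and $c(u)$ reach different leaves. We claim that at most $3kQ^{2\gamma}$ cells are stray.

For an internal node $v$, let $(j_v,B_v)$ be the attribute it tests. Let $C_v\subseteq B_v$ be the set of those $u$ for which $c(u)$ reaches the 0-child of $v$. If the paths of $x(u,j)$ and $c(u)$ part at $v$, then $j=j_v$ and $u\in C_v$. The nodes with $|C_v|<Q^{2\gamma}$ therefore account for at most $kQ^{2\gamma}$ stray cells.

To count the others, fix $u$ and consider the nodes $v$ with $u\in C_v$ and $|C_v|\ge Q^{2\gamma}$. They lie on the path of $c(u)$, which takes the 0-child at each of them. If $v^*$ is the deepest, then $C_{v^*}\subseteq C_v\subseteq B_v$ for all of them. So $C_{v^*}$ fits every $\mathcal B_{j_v}$, and $j_v$ takes at most $2kQ^{\gamma-1}$ values. Summing over the at most $Q^{1+\gamma}$ elements $u$ proves the claim.

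Let $s_{uj}$ be the sum of the signs $\sigma_i$ over the occurrences of the cell $(u,j)$. Replacing each example by its center changes its label only in stray cells. Hence every $f\in\mathcal T_k$ satisfies
$$\sum_i\sigma_if(x_i)\le\sum_u\Big|\sum_js_{uj}\Big|+6kQ^{2\gamma}\max_{u,j}|s_{uj}|.$$
By Lemma 1(a) and the Cauchy–Schwarz inequality, the first term has expectation at most $\sqrt{pn}$. By Lemma 1(b), the maximum has expectation $O(\sqrt\mu\log n)$. By (3), $\sqrt{pn}\le\sqrt{nk/p}=k\sqrt\mu$. Using (3) once more,
$$n\bar R(\mathcal T_k,S)=O(Q^{2\gamma}\log n)\sqrt{nk/p}=O(n^{5\gamma/2}\log n)\,\rho^{-1}\sqrt{nk}.\qquad\square$$

To cover methods that have nothing to do with random signs, we use the following notion.

**Definition 3** *A* valid penalty *is a possibly randomized algorithm that maps $k$ and a labeled sample to a number $A$ such that, under every distribution, $\sup_{f\in\mathcal T_k}(\epsilon(f)-\hat\epsilon(f))\le A$ with probability at least $9/10$.*

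The VC bound gives a valid penalty. So does Theorem 1 with $\delta=1/10$, and we denote its penalty, including the confidence term, by $A_{\rm Rad}$.

**Theorem 5** *Fix rationals $\kappa\in(0,1)$ and $0<\alpha<\min\{\kappa/8,(1-\kappa)/4\}$, and let $k=\lceil n^\kappa\rceil$. The following hold with $m$ bounded by a polynomial in $n$.*

*(a) It is NP-hard to distinguish samples with*
$$\bar R(\mathcal T_k,S)\ge n^{-\alpha}\sqrt{k/n}\qquad\text{from samples with}\qquad\bar R(\mathcal T_k,S)\le n^{\alpha}\rho^{-1}\sqrt{k/n}.$$

*(b) Unless NP = RP, for every polynomial-time valid penalty $A$ there are infinitely many $n$, each with a distribution under which, with probability at least $1/2$,*
$$A\ge n^{-\alpha}\sqrt{k/n}\qquad\text{and}\qquad A_{\rm Rad}\le n^{\alpha}\rho^{-1}\sqrt{k/n}.$$

**Proof.** Take $\gamma=\alpha/4$. Part (a) is Lemma 6 applied to the deterministic balanced sample.

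For part (b), draw the cells uniformly and let the labels be independent uniform signs. Every classifier then has error $1/2$, so
$$\sup_{f\in\mathcal T_k}(\epsilon(f)-\hat\epsilon(f))=\frac1{2n}\sup_{f\in\mathcal T_k}\sum_iy_if(x_i).$$
Given $S$, this is distributed as $\frac12R_n(\mathcal T_k)$. By Lemma 1(c), $R_n(\mathcal T_k)$ is within $\sqrt{2\ln n/n}$ of $\bar R(\mathcal T_k,S)$ with probability $1-o(1)$. This deviation and the confidence term of Theorem 1 are negligible compared with both bounds in Lemma 6.

Consider the algorithm that draws such a sample and accepts $\varphi$ if $A\ge n^{-\alpha}\sqrt{k/n}$. By validity and Lemma 6, it accepts satisfiable formulas with probability at least $9/10-o(1)$. Suppose that it accepted all sufficiently long unsatisfiable formulas with probability at most $2/3$. Then repetition would put SAT in BPP, which implies NP = RP.

Thus infinitely many unsatisfiable formulas are accepted with probability above $2/3$. For these formulas, Lemma 6 gives the stated bound on $A_{\rm Rad}$ with probability $1-o(1)$. □

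Since $\alpha$ can be arbitrarily small, Theorems 2 and 5 determine the exponent of the best ratio for every $\kappa$: it is $\min\{\kappa/4,(1-\kappa)/2\}$. Part (b) also excludes the possibility, raised in [13], of evaluating the penalty on most samples and most sign vectors. An algorithm that did so with probability $0.95$ under every distribution would give a valid penalty that usually exceeds $A_{\rm Rad}$ by only $O(1/\sqrt n)$.

## 5 Approximating the Penalty of Linear Classifiers

For $\mathcal L_d$, Lemma 1(d) gives the upper bound $O(\sqrt{d/n})$, which can be too large by a factor of order $\sqrt d$. We show that the linear dependencies in the sample account for all of this slack, up to a constant.

Put $a_i=(x_i,1)$. Choose any maximal linearly independent subfamily $I_1$ of these vectors and remove it. Choose any maximal independent subfamily $I_2$ of the rest, and continue in this way. Let $r_j=|I_j|$, so that $r_1\ge r_2\ge\cdots$, and define
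$$\Phi(S)=\sum_{j\ge1}\frac{r_j}{\sqrt j}.$$

Let $\mathcal P\subset\mathbb R^n$ be the convex hull of the indicator vectors $1_B$ of the bases $B$ of the family $(a_i)$. The rescaling in the next proof is that of Barthe [1] and Forster [7].

**Lemma 7** *Every $\tau\in\mathcal P$ satisfies $n\bar R(\mathcal L_d,S)\ge\frac2\pi\sum_i\sqrt{\tau_i}$.*

**Proof.** Work in the span of the $a_i$. For $u\in\mathbb R^n$ put $M(u)=\sum_ie^{u_i}a_ia_i^\top$ and $\psi(u)=\ln\det M(u)-\langle\tau,u\rangle$. The Cauchy–Binet formula gives
$$\det M(u)=\sum_B\det(a_B)^2e^{\langle1_B,u\rangle}.$$
Since $\max_B\langle1_B,u\rangle\ge\langle\tau,u\rangle$, the smooth function $\psi$ is bounded below. Its gradient therefore comes arbitrarily close to zero, as one sees by minimizing $\psi(u)+\zeta\|u\|^2$ and letting $\zeta\to0$. We have $\partial_i\psi=\Pi_{ii}-\tau_i$, where
$$\Pi_{il}=e^{(u_i+u_l)/2}\,a_i^\top M(u)^{-1}a_l$$
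defines an orthogonal projection of $\mathbb R^n$.

Let $g$ be a standard Gaussian vector and put $\sigma_i=\operatorname{sign}g_i$. The coordinates of $\Pi g$ have the form $e^{u_i/2}\langle a_i,v\rangle$ for a single vector $v$. Their signs are thus the values of a linear classifier on $S$. The variables $g_i$ and $(\Pi g)_i$ are jointly Gaussian with correlation $\sqrt{\Pi_{ii}}$. By Sheppard's formula,
$$\mathbb E[\sigma_i\operatorname{sign}(\Pi g)_i]=\tfrac2\pi\arcsin\sqrt{\Pi_{ii}}\ge\tfrac2\pi\sqrt{\Pi_{ii}}.$$
Sum over $i$ and let $\nabla\psi\to0$. □

**Theorem 6** *For every $d$ and every sample in $\mathbb R^d$,*
$$\frac{\Phi(S)}{\pi n}\le\bar R(\mathcal L_d,S)\le\frac{2c_0\Phi(S)}n.$$
*For rational examples, the numbers $r_j$ are computable in polynomial time by Gaussian elimination.*

**Proof.** For the upper bound, group the sets $I_j$ with $2^l\le j<2^{l+1}$ into one block. This block has at most $2^lr_{2^l}$ vectors, and they span a space of dimension $r_{2^l}$. The VC dimension of $\mathcal L_d$ on the block is therefore at most $r_{2^l}$. Applying Lemma 1(d) to each block gives
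$$n\bar R(\mathcal L_d,S)\le c_0\sum_{l\ge0}2^{l/2}r_{2^l}\le2c_0\sum_{l\ge0}\ \sum_{2^{l-1}<j\le2^l}\frac{r_j}{\sqrt j}=2c_0\Phi(S).$$

For the lower bound, let $\tau$ maximize $\sum_i\sqrt{\tau_i}$ on $\mathcal P$. (This is the lexicographically optimal base of Fujishige [8].) All $\tau_i$ are positive, because $\mathcal P$ contains a positive vector and the square root has infinite slope at zero. By first-order optimality, $\tau$ maximizes the linear function with weights $\tau_i^{-1/2}$ on $\mathcal P$. It is therefore a convex combination of bases of maximum weight.

A basis of maximum weight contains a basis of each upper level set of the weights, since otherwise an exchange would increase its weight. Hence the set $E_j=\{i:\tau_i\le1/j\}$ has rank $\sum_{i\in E_j}\tau_i$. Each of $I_1,\dots,I_j$ has at most this many elements in $E_j$, so
$$r_1+\dots+r_j\le j\sum_{i\in E_j}\tau_i+n-|E_j|=\sum_i\min\{1,j\tau_i\}.$$
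Multiply by $j^{-1/2}-(j+1)^{-1/2}$, sum over $j$, and sum by parts on both sides. This gives
$$\Phi(S)\le\sum_i\sum_{j\ge1}\frac{\min\{1,j\tau_i\}-\min\{1,(j-1)\tau_i\}}{\sqrt j}\le\sum_i\int_0^{1/\tau_i}\frac{\tau_i\,dx}{\sqrt x}=2\sum_i\sqrt{\tau_i}.$$
Lemma 7 completes the proof. □

The constant factor cannot be brought arbitrarily close to 1. A reduction has no control over the signs, so we use many copies of a small gadget and let the signs average out.

**Theorem 7** *There is a constant $\xi>0$ such that approximating $\bar R(\mathcal L_d,S)$ within additive error $\xi$, and hence within a factor $1+\xi$, is NP-hard.*

**Proof.** Take a graph with $N\ge2$ vertices and edge set $E$, and let $\theta|E|$ be the size of its largest cut. Approximating $\theta$ within a small additive constant is NP-hard [11].

Each vertex $u$ gets a coordinate vector $e_u$. For each ordered pair $(u,v)$ of adjacent vertices we make $q$ gadgets, where $q$ is a constant. A gadget has a coordinate vector $e$ of its own and consists of four examples: $e$, $e/3$, and two copies of $(e-e_u+e_v)/(N+2)$. Thus $n=8q|E|$. For a classifier $(w,b)$, put $y=\langle w,e\rangle+2b$ and $z_{uv}=w_u-w_v-Nb$. The four examples receive the signs of
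$$y-b,\qquad y+b,\qquad y-z_{uv},\qquad y-z_{uv}.$$
A small increase in $b$ followed by a smaller perturbation changes no label. We may therefore assume that the thresholds $b$, $-b$ and $z_{uv}$ are distinct. Call the pair $(u,v)$ *active* if $|z_{uv}|<|b|$.

Given $b$ and the vertex weights, each gadget optimizes its own $y$. Its optimal contribution depends only on its four signs and on the order of the thresholds. List the examples in this order, and let $Z_0=0,Z_1,\dots,Z_4$ be the partial sums of their signs. The contribution is $2\max_{i\ne i_0}Z_i-Z_4$, where $i_0$ is the position between the two identical examples. We have $i_0=2$ for an active pair and $i_0\in\{1,3\}$ otherwise.

Direct enumeration gives $\mathbb E\max_iZ_i=19/16$. Omitting $i_0$ lowers the maximum by one if $i_0$ is the unique maximizer, and leaves it unchanged otherwise. This event has probability $1/16$ for $i_0=2$ and $1/8$ for $i_0\in\{1,3\}$. The expected contribution is thus $18/8$ for an active pair and $17/8$ for any other pair.

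The largest possible number of active pairs is $\theta|E|$. Indeed, $b=1$ and weights in $\{0,N\}$ activate one pair for each edge of a given cut. Conversely, $(u,v)$ and $(v,u)$ cannot both be active, because $z_{uv}+z_{vu}=-2Nb$. The active edges also contain no odd cycle. Along such a cycle the weight differences would sum to zero, yet each of these at most $N$ differences is less than $|b|$ away from $\pm Nb$, and an odd number of terms $\pm Nb$ has a sum of absolute value at least $N|b|$.

For each pair and each of the six orders, the contributions of the $q$ gadgets are independent and bounded by 4 in absolute value. Their sum deviates from its mean by at most $4\sqrt q$ in expectation. Adding these deviations over all pairs and orders, and dividing by $n$, gives
$$\Big|\bar R(\mathcal L_d,S)-\frac{17}{32}-\frac\theta{64}\Big|\le\frac6{\sqrt q}.$$
Choosing $q$ large proves the theorem. □

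## 6 The Advantages of Rademacher Bounds in Polynomial Time

The results above show how much of the advantage over VC bounds an efficient algorithm can keep.

1. For linear classifiers it can keep all of it, up to a constant. Theorem 6 also shows where the advantage comes from. If $n>d$ examples are in general position, then $\Phi(S)=\Theta(\sqrt{nd})$, so Lemma 1(d) is already tight up to a constant. Larger gains require many examples in low-dimensional affine subspaces.

2. For decision trees it must sometimes lose a polynomial factor. The hard distributions are specially constructed, and the degree of the polynomial that bounds $m$ depends on $\kappa$ and $\alpha$. The loss concerns penalties that are the same for all trees in the class.

The last restriction is essential. The hard part of the problem is to find a tree with large $W(T)$, whereas evaluating $W(T)$ for a given tree only requires counting the examples at its nodes. This leads to a bound for individual trees. Earlier bounds that use the distribution of the examples over the tree include [9, 16, 21]. They involve the depth of the tree or the description lengths of its paths, which the following bound avoids.

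**Theorem 8** *Let $\lambda=2\ln(32m/\delta)$. With probability at least $1-\delta$, every tree $T$ with no empty leaf satisfies*
$$\epsilon(T)\le\hat\epsilon(T)+\frac{W(T)}n\big(5\sqrt\lambda\,\log n+36\lambda\big).$$
*If $T$ has $k$ leaves, then $W(T)/n\le\sqrt2\,\bar R(\mathcal T_k,S)$.*

**Proof.** For fixed classifiers $f$ and $g$, let $N(f,g)$ be the number of examples on which they disagree. The difference of their losses lies in $[-1,1]$ and has sample variance at most $2N(f,g)/n$. The empirical Bernstein inequality [18] therefore gives, with probability at least $1-2e^{-x}$,
$$(\epsilon-\hat\epsilon)(f)-(\epsilon-\hat\epsilon)(g)\le\frac{2\sqrt{xN(f,g)}+10x}n.$$
Apply this with $x=K\lambda$ to all $f,g\in\mathcal T_K$ and all $K\ge1$. By (1), the total failure probability is at most $2\sum_{K\ge1}(\delta/4)^{2K}\le\delta/2$. By Hoeffding's inequality, both constant classifiers satisfy $\epsilon-\hat\epsilon\le\sqrt{\lambda/n}$, except with probability at most $\delta/2$.

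Now use the chain $f_0,\dots,f_J$ of Section 3. Since no leaf is empty, $f_0$ is the classifier of $T$ itself. By (2), the step from $f_j$ to $f_{j+1}$ costs at most
$$\frac{W(T)}n\big(2\sqrt{5\lambda}+10\lambda2^{-j/2}\big).$$
The constant classifier $f_J$ costs at most $\lambda W(T)/n$. Summing proves the bound. The last claim follows from Lemma 3. □

A learner can thus certify the tree it has chosen about as well as the Rademacher bound would, although it cannot efficiently approximate that bound. The best constant for linear classifiers remains open, as does the best ratio for trees whose nodes test linear combinations of attributes.
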